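# The Least Favorable Contaminated Normal Noise for Normalized Description Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust wavelet thresholds have been derived from the assertion that Huber's density maximizes the entropy in the ε-contaminated normal family, and so yields a saddle point for the description length. The entropy is in fact unbounded on this family. We normalize the description length by a term that does not affect the estimate, and solve the resulting game exactly. For any number K of independent scalar coefficients with given laws of finite mean, not all deterministic, there is a unique saddle point. No restriction is placed on ε ∈ (0,1) or on the contaminating distribution. The least favorable density is the limit of a monotone iteration, coincides with the uncontaminated component on exactly one interval, and is never Huber's. For bounded signals we determine its exponential tail rates, and recover Huber's density as the amplitude tends to zero. For deterministic signals on a fixed finite alphabet we find the minimax length to within O(log K). For bounded vector coefficients with nonsingular average covariance, a saddle point exists for every ε if and only if the dimension is at most four.

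## 1 Introduction

Wavelet denoising retains the coefficients that appear to carry signal and discards the rest. Under normal noise the decision can be based on the threshold of Donoho and Johnstone [1], or on Rissanen's Minimum Description Length (MDL) principle [2].

To accommodate outliers, Schick and Krim [3], [4] proposed evaluating the description length at the least favorable member of a contaminated normal family. They identified this member with the density that Huber [5] had shown to minimize the Fisher information. That density remains in use as a robust noise model for denoising [6]. Fisher information, however, measures the response to an infinitesimal shift, whereas a significant coefficient is observed once and is not small.

Other exact results concern different games. The duality between maximum entropy and minimax coding is developed by Topsøe [7] and by Grünwald and Dawid [8]. Huber [9] treated tests between two contaminated hypotheses. Worst additive noises have been found for lattice inputs under a power constraint [10], for Gaussian inputs under covariance constraints [11], and for binary inputs under a divergence constraint [12]. Related optimizations, with Fisher information as a small-shift limit, occur in privacy [13]. We know of no earlier solution for Huber's family and a general signal law.

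In this paper we show that the entropy assertion of [3] is false, so that the criterion has to be amended. We then construct the unique saddle point of the normalized criterion over the same noise family, for independent scalar coefficients of finite mean. This is our main result (Propositions 2 and 3). The remaining sections treat deterministic, bounded and vector signals. The construction borrows monotone iteration, semiconvexity and barriers from the theory of obstacle problems, and its update resembles that of Blahut [14].

## 2 Problem Statement

We use the working model of [3], in which the observed wavelet coefficients are

$$X_i=\theta_i+Z_i,\qquad i=1,\dots,K. \tag{1}$$

The $Z_i$ are independent, with a common law $F$ in $\mathcal P_\varepsilon=\{(1-\varepsilon)\Phi+\varepsilon G\}$. Here $\Phi$ is the standard normal law, with density $\varphi$, the law $G$ is arbitrary, and $\varepsilon\in(0,1)$ is known. Put $b=(1-\varepsilon)\varphi$. Identifying densities with measures, $\mathcal P_\varepsilon$ consists of the probability measures $F\ge b$.

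Huber's density is $f_H(z)=b(0)\exp(-\int_0^z\psi)$, where $\psi$ clips its argument to $[-k_H,k_H]$. The constant $k_H$ solves $m(k)=1$, where

$$m(k)=2\int_0^k b+\frac{2b(k)}k,\qquad m'(k)=-\frac{2b(k)}{k^2}. \tag{2}$$

**Proposition 1.** *The entropy is unbounded on $\mathcal P_\varepsilon$. Moreover, $f_H$ does not maximize it even among the symmetric members having the same variance.*

*Proof:* By concavity, taking $G$ uniform on $[-R,R]$ gives entropy at least $\varepsilon\log R$ plus a constant. For the second claim, choose a bounded even function $g$ supported on $k_H+1\le|z|\le k_H+2$, with $\int g=\int z^2g=0$ and $\int|z|g>0$. For small $t$ we have $f_H+tg\in\mathcal P_\varepsilon$. The derivative of its entropy at $t=0$ is $k_H\int|z|g>0$. ∎

The entropy charges for describing the outliers themselves. We shall charge only for describing the signal.

Until Proposition 5, and again afterwards, the $\theta_i$ are independent of each other and of the noise. Their laws $\nu_i$ have finite mean and are not all point masses. A *code* is a measurable $q(\boldsymbol\theta|\mathbf x)\ge0$ whose integral against $\prod_i\nu_i(d\theta_i)$ is at most one for every $\mathbf x$. Its length per coefficient, relative to the code that ignores the data, is

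$$L(q,F)=-\frac1K\,E\log q(\boldsymbol\theta|\mathbf X). \tag{3}$$

We set $L=+\infty$ if $E(\log q)^-=\infty$. A positive noise model $f$ defines the code

$$q_f=\prod_i q_{f,i},\qquad q_{f,i}(\theta|x)=\frac{f(x-\theta)}{p_i(x)},\qquad p_i=\nu_i*f .$$

For discrete signals the full codeword length is then

$$\sum_i\big[-\log f(x_i-\theta_i)-\log\nu_i(\theta_i)\big]+\sum_i\log p_i(x_i). \tag{4}$$

The first sum is the usual MDL criterion, a negative log likelihood plus a penalty. The second makes Kraft's inequality tight. It does not involve the signal, so it leaves the MDL estimate for a given $f$ unchanged.

By the variational formula for mutual information,

$$\inf_qL(q,F)=-I(F),\qquad I(F)=\frac1K\sum_iI(\theta_i;X_i).$$

A law is therefore *least favorable* if it minimizes $I$ over $\mathcal P_\varepsilon$.

## 3 The Minimax Description Length Criterion

We prove the three lemmas of this section for coefficients in $\mathbb R^d$, for use in Section 6. Everywhere else before that section, $d=1$.

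Let $j$ be uniform on $\{1,\dots,K\}$. Given $j$, let $\theta,\theta'$ be independent with law $\nu_j$, and put $\tau=\theta-\theta'$. Write $E'$ for expectation given $(j,\theta)$. Define

$$Tf(z)=\exp E\log E'f(z+\tau),\qquad D_f(z)=\log\frac{f(z)}{Tf(z)}=E\log q_{f,j}(\theta|\theta+z). \tag{5}$$

The operator $T$ preserves order, fixes constants and is positively homogeneous. By Jensen's inequality, $Tf(z)\le Ef(z+\tau)$. The least favorable density will be a solution of

$$f=\max\{b,\;e^{-\lambda}Tf\}. \tag{6}$$

Let $\mathcal C$ be the class of functions $f$ such that $b\le f\le b(0)$ and $\log f+|z|^2/2$ is convex. Its members are continuous, and it is closed under pointwise limits.

**Lemma 1.** *Let $f\in\mathcal C$.*

*(a) The function $\log Tf+|z|^2/2$ is finite and convex, and $T$ is continuous under pointwise convergence in $\mathcal C$.*

*(b) $\sup_zE\,[\log q_{f,j}(\theta|\theta+z)]^+<\infty$.*

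*(c) If $f$ is integrable, it tends to zero at infinity.*

*Proof:* Let $B(\theta)$ be the unit lattice cube containing $\theta$, and let $W=-\log\nu_j(B(\theta))$. A lattice variable with finite mean has finite entropy, so $EW<\infty$. The bounds

$$b(0)\,e^{-W-(|z|+\sqrt d)^2/2}\le E'f(z+\tau)\le b(0)$$

give finiteness, and continuity by dominated convergence. The function

$$p_i(x)e^{|x|^2/2}=\int f(x-\theta)e^{|x-\theta|^2/2}\,e^{x\cdot\theta-|\theta|^2/2}\,\nu_i(d\theta)$$

is a mixture of log-convex functions, hence log-convex. Thus $\log p_j(z+\theta)+|z|^2/2$ is convex in $z$, and averaging proves (a).

By convexity, for each $z$ there is a vector $\xi$ such that

$$f(z+t)\ge f(z)\,e^{\xi\cdot t-|t|^2/2}\quad\text{for all }t. \tag{7}$$

Consequently

$$\frac{E'f(z+\tau)}{f(z)}\ge e^{-d/2}\,\nu_j\{\theta'\in B(\theta):\xi\cdot\theta'\le\xi\cdot\theta\}=:e^{-d/2-W}U. \tag{8}$$

Given $j$ and the cube, $U$ is the distribution function of $\xi\cdot\theta$ evaluated at $\xi\cdot\theta$. So $P(U\le u)\le u$, and the expectation in (b) is at most $d/2+EW+1$.

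Finally, (7) gives $f\ge e^{-1/2}f(z)$ on half of the unit ball about $z$. This proves (c). ∎

Extend $I$ to finite measures by $I(F)=|F|\,I(F/|F|)$, where $|F|$ is the total mass. Suppose that $f\in\mathcal C$ and that $D_f$ is bounded below. By (b), $E|\log q_{f,j}(\theta|\theta+z)|$ is then bounded in $z$. The chain rule for relative entropy gives, for every finite $F$,

$$I(F)=\int D_f\,dF+\Delta(F,f),\qquad \Delta(F,f)\ge0. \tag{9}$$

Here $\Delta$ is the Kullback–Leibler divergence of the true posterior of $\theta_i$ from $q_{f,i}(\cdot|x)\nu_i$, integrated against $(\nu_i*F)(dx)$ and averaged over $i$.

**Lemma 2.** *Let $\lambda\ge0$, and let $f\in\mathcal C$ be an integrable solution of (6). Every finite measure $F\ge b$ other than $f$ satisfies*

$$I(F)+\lambda|F|>I(f)+\lambda\int f .$$

*Proof:* Equation (6) implies that $D_f+\lambda\ge0$, with equality wherever $f>b$. By (9),

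$$I(F)+\lambda|F|=\int(D_f+\lambda)\,dF+\Delta(F,f)\ \ge\int(D_f+\lambda)\,b=I(f)+\lambda\int f .$$

Suppose that equality holds. Then $\Delta=0$, and $F=b=f$ on the open set $\{D_f>-\lambda\}$.

The condition $\Delta=0$ says that, for each $i$ and $\nu_i$-almost every $\theta$, the translate by $\theta$ of the measure $F/f$ equals $(\nu_i*F)/p_i$. This does not depend on $\theta$, so $F/f$ is almost surely invariant under translation by $\tau$. Let $S$ be the closed support of the difference between $F/f$ and Lebesgue measure. Then $S$ is invariant under every $t\in\operatorname{supp}\tau$, and $D_f=-\lambda$ on $S$.

If $S$ is nonempty, then by Lemma 1(c) $f$ attains its maximum over $S$ at some $z_0$. At that point

$$f(z_0)=e^{-\lambda}Tf(z_0)\le Ef(z_0+\tau)\le f(z_0).$$

Hence $z_0+t$ is also a maximizer for every $t\in\operatorname{supp}\tau$. Repeating this with a fixed $t\ne0$ contradicts Lemma 1(c). So $S$ is empty and $F=f$. ∎

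**Lemma 3.** *For $\lambda>0$, the iteration*

$$f^{(0)}=b,\qquad f^{(n+1)}=\max\{b,\;e^{-\lambda}Tf^{(n)}\} \tag{10}$$

*increases to the only integrable solution $f_\lambda\in\mathcal C$ of (6). Its mass is continuous and nonincreasing in $\lambda$, and tends to $1-\varepsilon$ as $\lambda\to\infty$. As $\lambda\downarrow0$, $f_\lambda$ increases to a solution $f_0\in\mathcal C$ of (6) with $\lambda=0$.*

*Proof:* The iterates lie in $\mathcal C$ by Lemma 1(a). They increase with $n$ and decrease with $\lambda$, because $T$ preserves order. Since $\int Tf\le\int f$, their masses are at most $(1-\varepsilon)/(1-e^{-\lambda})$. The limit solves (6) by Lemma 1(a), and is unique by Lemma 2.

Along any monotone sequence $\lambda_n\to\lambda\ge0$, the functions $f_{\lambda_n}$ converge monotonically to a solution of (6). If $\lambda>0$ this solution is integrable, so it equals $f_\lambda$. Continuity of the mass follows. ∎

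It remains to show that the mass reaches one. This step depends on the dimension.

**Proposition 2.** *Let $d=1$ and $\varepsilon\in(0,1)$, and let the $\nu_i$ have finite mean and not all be point masses. There is exactly one $\lambda>0$ for which $f_*:=f_\lambda$ has mass one, and $f_*$ is the unique least favorable law in $\mathcal P_\varepsilon$. It equals $b$ on a compact interval with $0$ in its interior, and exceeds $b$ everywhere else. It is never equal to $f_H$.*

*Proof:* We first show that $\int f_0=\infty$. Let $g_R(z)=1/\cosh(z/R)$. Replacing the output law in the mutual information by $g_R$ gives an upper bound:

$$I(g_R)\le E\int g_R(z)\log\frac{g_R(z)}{g_R(z+\theta)}\,dz\le\pi\,E\min\Big\{|\theta|,\frac{\theta^2}{2R}\Big\}.$$

The second inequality holds because $\int g_R=\pi R$, the first two derivatives of $\log\cosh$ are bounded by one, and the first is odd. Thus $I(g_R)\to0$ as $R\to\infty$.

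Since $D_{f_0}\ge0$, (9) gives $\Delta(g_R,f_0)\le I(g_R)$. Also, $I(g_R)$ is the integrated divergence of the posterior under $g_R$ from the prior. Squared Hellinger distance is at most divergence, so the triangle inequality yields

$$\frac1K\sum_i\int \operatorname{Hel}^2\big(q_{f_0,i}(\cdot|x)\nu_i,\ \nu_i\big)\,(\nu_i*g_R)(x)\,dx\le4I(g_R).$$

As $\nu_i*g_R\to1$ pointwise, Fatou's lemma shows that $q_{f_0,i}=1$ almost everywhere. Taking a nondegenerate $\nu_i$, we see that $f_0$ is periodic. Being positive, it has infinite mass.

By Lemma 3, some $f_\lambda$ with $\lambda>0$ has mass one. By Lemma 2 it is the unique minimizer of $I$ on $\mathcal P_\varepsilon$. It determines $\lambda$, because $D_{f_*}=-\lambda$ on the nonempty set $\{f_*>b\}$.

The set $\{f_*=b\}$ is a sublevel set of the convex function $\log f_*+z^2/2$, hence a closed interval. It contains a neighborhood of $0$, since $e^{-\lambda}Tf_*\le e^{-\lambda}b(0)$. For $z\ge0$,

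$$\log\frac{Tb(z)}{b(z)}\ge E\log E'\big[e^{-z\tau-\tau^2/2}\,1\{\tau\le0\}\big].$$

The right side is finite at $z=0$, by the estimate in (8) with $\xi=-1$. It tends to infinity with $z$ by monotone convergence. Hence $f_*\ge e^{-\lambda}Tb>b$ for large $z$, and likewise for large $-z$.

Finally, if $f_*=f_H$, then $Tf_H/f_H$ is constant on $(k_H,\infty)$. On that half-line $f_H(z+t)/f_H(z)$ is nondecreasing in $z$, and strictly increasing while $z+t<k_H$. Since $P(\tau<0)>0$, the ratio $Tf_H/f_H$ is strictly increasing just to the right of $k_H$. This is a contradiction. ∎

Thus the worst noise has one switching point on each side, however irregular the signal laws are. The code based on it completes the solution.

**Proposition 3.** *Under the assumptions of Proposition 2, let $q_*=q_{f_*}$. For every code $q$ and every $F\in\mathcal P_\varepsilon$,*

$$L(q_*,F)\le L(q_*,f_*)\le L(q,f_*). \tag{11}$$

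*The value is $-I(f_*)=\varepsilon\lambda-\int bD_{f_*}$. The saddle point is unique, up to changes of the code on null sets.*

*Proof:* Since $D_{f_*}\ge-\lambda$,

$$L(q_*,F)=-\int bD_{f_*}-\varepsilon\int D_{f_*}\,dG\le\varepsilon\lambda-\int bD_{f_*}.$$

Equality holds for $F=f_*$, whose contamination is carried by $\{D_{f_*}=-\lambda\}$. Under $f_*$ we have $E[q/q_*]\le1$. Jensen's inequality then gives the second half of (11), with equality only if $q=q_*$ almost everywhere. The noise law in any saddle point is least favorable, so uniqueness follows from Proposition 2. ∎

## 4 Minimax Thresholding

Suppose that all the $\nu_i$ equal a discrete law $\nu$ with finite entropy $H(\nu)$. The minimax codeword length per coefficient is then

$$V(\nu)=H(\nu)-I(f_*).$$

By (4), the shortest codeword belongs to the penalized maximum likelihood estimate

$$\hat\theta(x)\in\arg\max_\theta\ \nu(\theta)f_*(x-\theta).$$

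A coefficient is discarded when $\hat\theta=0$.

**Proposition 4.** *In this setting, $P(\hat\theta(X_i)\ne\theta_i)\le V(\nu)/\log2$ for every $F\in\mathcal P_\varepsilon$. If $V(\nu)<\varepsilon\,\nu(0)\log2$, then $\hat\theta(x)=0$ for all $x$.*

*Proof:* Let $\ell(\theta|x)=-\log[\nu(\theta)q_{f_*,1}(\theta|x)]\ge0$. An error implies $\ell\ge\log2$, and $E\ell\le V$ by (11). Markov's inequality gives the first claim.

Next, $E\ell(\theta|\theta+z)=H-D_{f_*}(z)\le H+\lambda$, with equality where $f_*>b$. Integrating against $f_*$ gives $V\ge\varepsilon(H+\lambda)$. Therefore $\nu(0)\ell(0|x)\le H+\lambda\le V/\varepsilon$ for every $x$. Under the stated condition, $0$ always has posterior probability above one half. ∎

On a fixed finite alphabet, then, a sufficiently sparse signal has no finite minimax threshold. Even a very large coefficient is better explained as an outlier.

The signal in [3] is deterministic and unknown. For quantized signals we can dispense with the prior by the method of types [15]. Let $A\subset\mathbb R$ have $N$ elements, and let $\nu_{\boldsymbol\theta}$ be the empirical law of $\boldsymbol\theta\in A^K$. A code is now a family of subprobabilities $Q(\cdot|\mathbf x)$ on $A^K$. For a point mass $\nu$, set $V(\nu)=0$.

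**Proposition 5.** *There is a single code $Q_*$ such that, for every $\boldsymbol\theta\in A^K$ and every $F\in\mathcal P_\varepsilon$,*

$$E[-\log Q_*(\boldsymbol\theta|\mathbf X)]\le KV(\nu_{\boldsymbol\theta})+(N-1)\log(K+1).$$

*Conversely, for every code and every empirical law $\nu$, some $\boldsymbol\theta$ with $\nu_{\boldsymbol\theta}=\nu$ and some $F\in\mathcal P_\varepsilon$ give expected length at least $KV(\nu)-(N-1)\log(K+1)$.*

*Proof:* Let $q^\nu$ be the one-coefficient saddle code for $\nu$, with $q^\nu=1$ for a point mass. There are at most $(K+1)^{N-1}$ empirical laws, so

$$Q_*(\boldsymbol\theta|\mathbf x)=(K+1)^{-(N-1)}\prod_i\nu_{\boldsymbol\theta}(\theta_i)\,q^{\nu_{\boldsymbol\theta}}(\theta_i|x_i)$$

is a code. With $\nu=\nu_{\boldsymbol\theta}$, the product contributes the expected length $K[H(\nu)+L(q^\nu,F)]$. This is at most $KV(\nu)$ by (11).

For the converse we may assume that $\nu$ is nondegenerate. Draw $\boldsymbol\theta$ uniformly from the sequences with empirical law $\nu$, of which there are at least $(K+1)^{-(N-1)}e^{KH(\nu)}$. Take the noise $f_*$ associated with $\nu$. The channel is memoryless and each $\theta_i$ has law $\nu$, so $I(\boldsymbol\theta;\mathbf X)\le KI(f_*)$. Every code has average length at least $H(\boldsymbol\theta)-I(\boldsymbol\theta;\mathbf X)$, which proves the claim. ∎

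Hence the minimax length over any permutation-invariant subset of $A^K$, such as a sparsity class, is $K\max V(\nu_{\boldsymbol\theta})$ to within $(N-1)\log(K+1)$.

## 5 Minimax Thresholding for Bounded Signals

Assume now that each $\nu_i$ is supported in an interval of length $2\alpha$. Put

$$\Lambda(k)=\frac1K\sum_i\log Ee^{k(\theta_i-E\theta_i)},\qquad s^2=\frac1K\sum_i\operatorname{Var}\theta_i .$$

The function $\Lambda$ is strictly convex, has its minimum $0$ at the origin, and tends to infinity in both directions. With $\lambda$ as in Proposition 2, define $k_\pm>0$ by

$$\Lambda(k_+)=\Lambda(-k_-)=\lambda. \tag{12}$$

Let $e_k(z)=b(0)e^{k^2/2-kz}$ be the exponential tangent to $b$ at $k$, and let $h=\min\{e_k:-k_-\le k\le k_+\}$. Thus $h$ equals $b$ on $[-k_-,k_+]$ and has Laplacian tails.

**Proposition 6.** *For such signals,*

$$e^{-\alpha^2/2}\,h\le f_*\le h. \tag{13}$$

*If $\tau$ is not supported on a lattice $\delta\mathbb Z$, then $f_*(\pm z)e^{k_\pm z}$ have finite positive limits as $z\to\infty$. If each $\nu_i$ is symmetric, then $k_+=k_-<k_H$, so the tails are strictly heavier than Huber's.*

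*Proof:* We have $e_k\ge b$ and $Te_k=e^{\Lambda(k)}e_k$. Induction in (10) gives $f_*\le e_k$ whenever $\Lambda(k)\le\lambda$. This is the upper bound.

For the lower bound, take $k=k_+$ and $w=\log(f_*/e_k)$, so that $-(z-k)^2/2\le w\le0$. Given $j$, let $\tilde\theta$ be independent of $\theta$, with law proportional to $e^{kt}\nu_j(dt)$. Put $\zeta=\theta-\tilde\theta$. Then (6) and Jensen's inequality give

$$w(z)\ge E\log E'e^{w(z+\zeta)}\ge Ew(z+\zeta). \tag{14}$$

Here $|\zeta|\le2\alpha$ and $E\zeta=-\Lambda'(k)<0$. Choose $\gamma>0$ with $Ee^{\gamma\zeta}<1$.

For $\delta>0$, the function $w+\delta e^{\gamma z}$ tends to infinity with $z$, and at each point it strictly exceeds its average over $z+\zeta$. Its minimum on $[y-2\alpha,\infty)$ is therefore attained in $[y-2\alpha,y]$. Letting $\delta\to0$, we obtain for every $y$

$$\inf_{z\ge y}w(z)\ge\min_{y-2\alpha\le z\le y}w(z). \tag{15}$$

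The choice $y=k+\alpha$ gives $w\ge-\alpha^2/2$ on $[k-\alpha,\infty)$. The left tail is treated in the same way, and $f_*\ge b=h$ in between. This proves (13).

Since $w$ is bounded on $[k,\infty)$ and $w+z^2/2$ is convex, $w$ is Lipschitz on $[k+1,\infty)$. Choose $z_n\to\infty$ such that $w(z_n)\to\bar w=\limsup_{z\to\infty}w$ and $w(z_n+\cdot)$ converges locally uniformly, to $w_\infty$ say. The first inequality in (14) is an equality for large $z$, where $f_*>b$. So it is an equality for $w_\infty$ everywhere.

Now $w_\infty\le\bar w=w_\infty(0)$. It follows that the closed set $\{w_\infty=\bar w\}$ is invariant under the symmetric set $\operatorname{supp}\zeta=\operatorname{supp}\tau$. In the nonlattice case it is the whole line. Then (15) with $y=z_n$ gives $\liminf w\ge\bar w$, so the limit exists. The left tail is again similar.

In the symmetric case $\Lambda$ is even, and $m(k_+)=\int h\ge1$. Equality would force $f_*=h=f_H$, which Proposition 2 excludes. Hence $k_+<k_H$ by (2). ∎

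**Example.** Let each coefficient equal $\mu>0$ with probability $\eta$, and $0$ otherwise. Then

$$f_*(z)=\max_{n\ge0}\ \max\big\{e^{-nk_+\mu}b(z-n\mu),\ e^{-nk_-\mu}b(z+n\mu)\big\}. \tag{16}$$

To check this, note that the right side $f$ is an integrable member of $\mathcal C$, and equals $b$ on $[-k_--\mu/2,\,k_++\mu/2]$. The function $t(z)=\log[f(z-\mu)/f(z)]$ equals $\mu(z-\mu/2)$ clipped to $[-\mu k_-,\mu k_+]$. Hence

$$\log\frac{Tf(z)}{f(z)}=(1-\eta)\log\big(1-\eta+\eta e^{t(z)}\big)+\eta\log\big((1-\eta)e^{-t(z+\mu)}+\eta\big)\le\Lambda\big(t(z)/\mu\big)\le\lambda,$$

with equality throughout outside that interval. So $f$ solves (6), and Lemma 3 applies.

At $z=k_++\mu/2$ we have $f_*/h=e^{-\mu^2/8}$. Since $2\alpha=\mu$, the constant in (13) cannot be improved. The likelihood ratio is clipped, as in Huber's test [9], and the penalty $\kappa=\log[(1-\eta)/\eta]$ separates two cases when $\eta<1/2$.

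*Case 1.* If $\kappa<\mu k_+$, a coefficient is retained when $x>\mu/2+\kappa/\mu$.

*Case 2.* If $\kappa>\mu k_+$, no coefficient is retained.

We can now say in what sense the pair proposed in [3] is correct. Write $q_H=q_{f_H}$, and let $J_H=\int\psi^2f_H=\int\psi'f_H$ be the Fisher information of $f_H$.

**Proposition 7.** *Fix $\varepsilon$. As $\alpha\to0$, uniformly in $K$ and in the $\nu_i$,*

$$k_\pm=k_H+O(\alpha),\qquad \sup|f_*-f_H|=O(\alpha),\qquad I(f_*)=\tfrac12s^2\big(J_H+O(\alpha)\big).$$

*The worst-case length of $q_H$ exceeds the minimax value by $O(\alpha s^2)$, and by $O(\alpha^3s^2)$ if each $\nu_i$ is symmetric.*

*Proof:* By (13), $1\le\frac12[m(k_+)+m(k_-)]\le e^{\alpha^2/2}$. So the smaller of $k_\pm$ is at most $k_H$, and the larger is at least $k_H-O(\alpha^2)$. Exponential tilting changes each variance by a factor between $e^{-2\alpha|k|}$ and $e^{2\alpha|k|}$. Thus $\Lambda(k)=\frac12k^2s^2(1+O(\alpha))$ for $|k|\le2k_H$, and (12) gives $k_+/k_-=1+O(\alpha)$. This proves the first estimate, and the second follows from (13).

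Write $D=D_{f_H}$. Since $0\le\psi'\le1$,

$$-\psi(z)\tau-\tau^2/2\le\log\frac{f_H(z+\tau)}{f_H(z)}\le-\psi(z)\tau .$$

Hence $-\Lambda(\psi(z))\le D(z)\le s^2$, with equality on the left for $|z|\ge k_H+2\alpha$.

For $|z|\le k_H-2\alpha$ the log ratio equals $Y=-z\tau-\tau^2/2$. The expansion

$$\log E'e^Y=E'Y+\tfrac12\operatorname{Var}'Y+O(E'|Y|^3), \tag{17}$$

valid for bounded $Y$, gives $D=s^2(1-z^2/2)+O(\alpha s^2)$ there. Altogether $D=s^2(\psi'-\psi^2/2)+O(\alpha s^2)$, except on a set of length $8\alpha$ where $D=O(s^2)$. Therefore $I(f_H)=\int Df_H=\frac12s^2(J_H+O(\alpha))$.

Finally,

$$-I(f_H)\le-I(f_*)\le\sup_FL(q_H,F)=-I(f_H)+\int(D-\inf D)(f_H-b),$$

where $\inf D=-\max\Lambda(\pm k_H)$. The region $|z|\ge k_H+2\alpha$ contributes at most $\varepsilon|\Lambda(k_H)-\Lambda(-k_H)|$ to the integral. This is $O(\alpha s^2)$, and it vanishes in the symmetric case. On $k_H<|z|<k_H+2\alpha$ we have $f_H-b=O(\alpha^2)$, so that region contributes $O(\alpha^3s^2)$. ∎

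For strong signals Huber's code can be arbitrarily poor. Let $\theta_i=\pm\alpha$ with equal probabilities. Then $\int D\,d\Phi\le I(\Phi)\le\log2$ by (9), while $-\inf D=\log\cosh(k_H\alpha)\ge k_H\alpha-\log2$. The worst-case codeword length of $q_H$ is therefore at least $\varepsilon k_H\alpha$ per coefficient. That of $q_*$ is at most $\log2$.

## 6 Vector Coefficients

Multichannel signals lead to coefficients in $\mathbb R^d$, with $\Phi$ the standard normal law on $\mathbb R^d$. Part of the contamination may now escape to infinity. Collins and Wiens [16] found such substochastic solutions in multivariate minimax variance problems. In the present game, the dimension at which they first appear is the same for all bounded nondegenerate signals.

**Proposition 8.** *Let the $\nu_i$ have bounded support in $\mathbb R^d$ and a nonsingular average covariance matrix.*

*(a) If $d\le4$, there is a unique saddle point for every $\varepsilon\in(0,1)$.*

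*(b) If $d\ge5$, there is an $\varepsilon_c\in(0,1)$, depending on the $\nu_i$, such that a unique saddle point exists for $\varepsilon\le\varepsilon_c$, and no least favorable law exists for $\varepsilon>\varepsilon_c$.*

*Proof:* The proof of Proposition 3, with Lemma 2 for uniqueness, applies whenever some $f_\lambda$ with $\lambda\ge0$ has mass one. We must therefore decide whether $f_0$ is integrable.

Make a linear change of coordinates so that the average covariance is the identity. The function $b$ remains a multiple of a normal density. Put $r=|z|$, and let $a$ be a bound for $|\tau|$. The vector version of $\Lambda$ is convex with Hessian equal to the identity at $0$, so $\Lambda(\xi)\ge c\min(|\xi|^2,|\xi|)$ for some $c>0$.

Suppose that $|\nabla^nu|\le\delta^n\le1$ for $n=1,2,3$ within distance $a$ of $z$. Taylor's formula and (17) give

$$\log T(e^u)(z)-u(z)=\nabla\!\cdot\!\nabla u+\tfrac12|\nabla u|^2+O(\delta^3)=\frac{2\,\nabla\!\cdot\!\nabla v}{v}+O(\delta^3),\qquad v=e^{u/2}. \tag{18}$$

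*(a)* For $R\ge1$ put

$$t=r/R,\qquad v_p=r^{-p}e^{-t-t^3},\qquad v=v_{d/2}+v_{(d+1)/2},\qquad u=2\log v .$$

We claim that $T(e^u)>e^u$ for $r\ge r_0$, where $r_0>2a+1$ does not depend on $R$.

For $t\ge1$ we have $|\nabla u|\ge6t^3/r$, and the Hessian is $O(t^3/r^2)$ within distance $a$. Hence

$$\log T(e^u)-u\ge\Lambda(-\nabla u)-Ct^3/r^2\ge\frac{t^3}{r^2}\big(c\min(t^3,r)-C\big).$$

This is positive when $t$ exceeds a fixed constant $t_0$ and $r$ is large.

For $t\le t_0$ we use (18), with $\delta=O(1/r)$. Writing $y=t+3t^3$, direct calculation gives

$$r^2\,\frac{\nabla\!\cdot\!\nabla v_p}{v_p}=p(p+2-d)+(2p+2-d)y+y^2-t-9t^3 .$$

For $p\ge d/2$ this is at least $p(p+2-d)$, because

$$2y+y^2-t-9t^3=t+t^2(1-3t+6t^2)+9t^6\ge0 .$$

When $d\le4$, the number $p(p+2-d)$ is nonnegative for $p=d/2$, and is at least $5/4$ for $p=(d+1)/2$. Also $v_{(d+1)/2}/v\ge\frac12r^{-1/2}$ for $r\ge1$. So (18) is at least $\frac54r^{-5/2}-O(r^{-3})$, and the claim follows.

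Since $f_0\ge b$ and $u$ decreases cubically, $f_0e^{-u}$ tends to infinity with $r$. It therefore attains a minimum $c_1>0$ on $\{r\ge r_0-a\}$. At a minimizer with $r>r_0$ we would have

$$f_0\ge Tf_0\ge c_1T(e^u)>c_1e^u=f_0 .$$

So the minimum is attained in the shell $r_0-a\le r\le r_0$, and $c_1$ is bounded below independently of $R$. Letting $R\to\infty$ gives $f_0\ge c_2r^{-d}$ for $r\ge r_0$, with $c_2>0$. Thus $\int f_0=\infty$, and Lemma 3 supplies the required $\lambda$.

*(b)* Choose $\gamma$ with $d/2<\gamma<d-2$, and put $\rho^2=R^2+r^2$ and $u=-\gamma\log\rho^2$. Then (18) is at most

$$-2\gamma(d-2-\gamma)\rho^{-2}+O(\rho^{-3}),$$

which is negative everywhere when $R$ is large. A multiple of $e^u$ dominates $b$. By induction it dominates all the iterates (10), and hence $f_0$. So $f_0$ is integrable.

By homogeneity, $\int f_0=(1-\varepsilon)M$ with $M$ independent of $\varepsilon$. In the original coordinates $\log(Tb/b)\ge\Lambda(z)-O(1)$, which is unbounded. Thus $f_0\ne b$ and $M>1$. Put $\varepsilon_c=1-1/M$. For $\varepsilon\le\varepsilon_c$, Lemma 3 gives a solution of mass one with $\lambda\ge0$.

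For $\varepsilon>\varepsilon_c$ we have $\int f_0<1$, and Lemma 2 gives $I(F)>I(f_0)$ for all $F\in\mathcal P_\varepsilon$. Complete $f_0$ to a probability law by adding a multiple of a centered normal law with covariance $R^2$ times the identity. Mutual information is convex in the channel, so the resulting member of $\mathcal P_\varepsilon$ has $I\le I(f_0)+O(R^{-2})$. The infimum of $I$ is therefore $I(f_0)$, and it is not attained. ∎

## 7 Conclusion

The contaminated normal family has no member of maximum entropy. For independent scalar coefficients of finite mean, however, the normalized description length has a unique saddle point over the whole family, computed by (10). Its noise density depends on the signal laws. For bounded signals it has a normal center and exponentially decaying tails, and Huber's density is its weak-signal limit. For bounded nondegenerate vector signals, existence at every contamination level persists up to dimension four and no further. Throughout, the noise scale and ε are known and the contamination acts independently on the coefficients. Contamination of the time samples produces dependent coefficient noise, and is not covered by these results.
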